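\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Tight Cost of Learning Coalition Thresholds:\\ A Scouting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Threshold-Activated Cooperative Multi-Armed Bandit (TAC-MAB), $M$ agents divide themselves among $K$ tasks, and task $k$ can pay its value $v_k$ only if its coalition reaches an unknown size $\tau_k$. Ledford and Regli bound the regret of learning these sizes by $\cO(\sum_k\min(\tau_k,M)\mu^\star\log T/p_{\min})$, where $\mu^\star$ is the optimal team reward and $p_{\min}$ is a lower bound on the success probabilities. We show that the correct dependence on $1/p_{\min}$ is logarithmic. Our polynomial-time algorithm, \textbf{S-TAC}, has structural regret $\cO(\sum_k v_k\log(e/p_{\min})(\log T+\log^3K))$ at every horizon, and it also runs without any bound $p_{\min}$. A variant lowers the coefficient of $\log T$ to $\sum_kv_k\min\{\tau_k,M,\log(e/p_{\min})\}$, and a lower bound matches all three regimes of this minimum. Both regret bounds carry over to decentralized teams, using a number of broadcasts logarithmic in $T$.
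\end{abstract}

\section{Introduction}

A team that fails at a task may have been unlucky, or it may have sent too few agents. When the two outcomes look the same, the team can learn the required coalition size only through repeated attempts, and each attempt takes agents away from productive work. Ledford and Regli~\cite{lr} model this situation as the TAC-MAB problem. Their main theorem states that a centralized algorithm, C-TAC, has regret
\begin{equation}\label{eq:old}
\cO\Bigg(\sum_{k=1}^K\frac{\min(\tau_k,M)\,\mu^\star\ln T}{p_{\min}}
+\sum_{k:\tau_k\le M}\frac{v_k^2\ln T}{\Delta_k}+K\Delta_{\max}\Bigg).
\end{equation}
The first term pays for finding thresholds and the second for estimating rewards.

The first term arises from testing every size for about $\ln T/p_{\min}$ rounds and charging each round the reward of the whole team. Bisection~\cite{vh,verma} tests fewer sizes but keeps the factor $1/p_{\min}$. That factor can look unavoidable, since a rare success takes a long time to rule out. However, a task that rarely succeeds is worth staffing only with agents who are cheap to spare. The long tests can therefore be run at a low cost per round.

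We turn this observation into \textbf{S-TAC} (Scouting Threshold-Activated Coordination). Its finite-time bound (Theorem~\ref{thm:main}) replaces the per-task coefficient $\min(\tau_k,M)\mu^\star/p_{\min}$ by $v_k\ln(e/p_{\min})$. A short warm-up improves this to $v_k\min\{\tau_k,M,\ln(e/p_{\min})\}$ (Theorem~\ref{thm:asym}), which is optimal up to a universal constant on an explicit family of instances (Corollary~\ref{cor:tight}). This family contains instances where C-TAC pays $\Omega(KM^2\ln T/p_{\min})$ and the optimal regret is $\Theta(K\ln(1/p_{\min})\ln T)$.

We also implement S-TAC without a coordinator (Proposition~\ref{prop:comm}). This gives a regret guarantee for decentralized TAC-MAB with little communication, which~\cite{lr} does not provide.

\section{Problem Formulation}

We use the model of~\cite{lr}, except that we allow $p_{\min}=0$.

\subsection{Agents and Tasks}
There are $M\ge1$ agents, $K>M$ tasks and $T\ge2$ rounds. Task $k$ has a known value $v_k>0$, an unknown integer threshold $\tau_k\ge1$ and an unknown success probability $p_k$. The team knows $T$ and a number $p_{\min}\in[0,1]$ such that $p_k\ge p_{\min}$ whenever $\tau_k\le M$. Taking $p_{\min}=0$ imposes no assumption. Write
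\[
\mu_k=p_kv_k,\qquad V=\sum_kv_k,\qquad v_{\min}=\min_kv_k,\qquad \rho=\max\{p_{\min},1/T\}.
\]
For a vector $z$ and a set $S$ of tasks, $z(S)$ denotes $\sum_{k\in S}z_k$.

\subsection{Actions, Feedback and Communication}
In round $t$ the team chooses nonnegative integer coalition sizes $c_{k,t}$ with $\sum_kc_{k,t}\le M$. Task $k$ returns $v_kX_{k,t}\one\{c_{k,t}\ge\tau_k\}$, where the variables $X_{k,t}\sim\mathrm{Bernoulli}(p_k)$ are independent across tasks and rounds. A positive return is a \emph{success}.

In the centralized setting a coordinator sees all returns. In the decentralized setting an agent sees only the return of its own task. It may broadcast reliably at the end of a round, at the cost of one message.

\subsection{Objective and Regret}
Fix a set $S^\star$ that maximizes $\mu(S)$ subject to $\tau(S)\le M$, and let $\mu^\star=\mu(S^\star)$. The gap of an allocation and the regret are
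\[
\Delta_{\boldsymbol c}=\mu^\star-\sum_k\mu_k\one\{c_k\ge\tau_k\},\qquad
R(T)=\E\sum_{t=1}^T\Delta_{\boldsymbol c_t}.
\]
The largest gap is $\Delta_{\max}=\mu^\star$. Let $\Delta_k$ be the least positive gap of an allocation with $c_k\ge\tau_k$, and let $\Delta_k=\infty$ if there is none.

\section{Centralized Coordination}

\subsection{Pricing Structural Uncertainty}
Suppose the team has found a part of $S^\star$ that earns $\mu^\star-\cO(\eps)$. The agents that belong on the rest of $S^\star$ can then be released at a cost of $\cO(\eps)$ per round. S-TAC releases as many agents as this price allows and uses them as \emph{scouts}. Detecting a reward of size $\eps$ at task $k$ takes about $v_k\ln T/\eps$ rounds, so it costs about $v_k\ln T$ at every scale $\eps$. There are $\cO(\ln(e/p_{\min}))$ dyadic scales between $v_k$ and $p_{\min}v_k$.

Three difficulties remain. The search for a threshold must work without knowing $p_k$. Many small undiscovered rewards may add up to a large one. Finally, the price of the scouts must itself be estimated. The next subsection gives one routine for each.

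\subsection{A Scouting Strategy}
Set
\[
\ell=\lceil3\ln(KT)\rceil,\qquad \ell_0=48\ln(2M),\qquad L=\ell+M\ln(3K),\qquad I=\lfloor\log_2M\rfloor .
\]
For each task, S-TAC stores a score $s_k\ge0$ and the smallest size $u_k$ at which the task has succeeded, with $u_k=M+1$ before any success. Thus $u_k\le M$ implies $u_k\ge\tau_k$. A task is \emph{open} until the algorithm permanently \emph{closes} it. Closed tasks are no longer searched, but they can still be played.

The algorithm runs in phases with accuracies $\eps=V/2,V/4,\dots$. A phase consists of a search stage and a monitoring stage. It fixes a cutoff $\sigma$ and uses the candidate family
\[
\cF(u)=\{S:\ u(S)\le M,\ s(S)\ge\sigma\}.
\]

\paragraph{Searching one task.}
A \emph{search} of task $k$ with \emph{cap} $b\in\{1,\dots,M\}$ starts from weights $w(1)=\dots=w(b)=1$. Let $W$ denote their current sum. In each \emph{step}, let $q\ge1$ be the least integer with $\sum_{y\le q}w(y)\ge W/2$. Send $q$ agents to the task for one round, and then $b$ agents for one round.
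\begin{itemize}
\item If the first round succeeds, set $w(y)=0$ for all $y\ge q$.
\item If only the second round succeeds, multiply $w(y)$ by $2/3$ for all $y\le q$.
\end{itemize}
A step with at least one success is a \emph{hit}. Let $h_k$ count the hits on task $k$ and $m_k$ the searches of $k$ started, both over the entire run. The task is closed as soon as a step ends with
\begin{equation}\label{eq:close}
h_k\ge8(\ell+m_k\ln M).
\end{equation}

\paragraph{Scheduling the searches.}
The schedule of a search stage is fixed at its start, and every use of $u$ in this paragraph refers to the value at that time. Choose a \emph{base} $A\in\cF(u)$ that minimizes $u(A)$. This leaves $B=M-u(A)$ scouts. Let $U$ be the set of open tasks. For $k\in U$ and $0\le i\le I$, put $i_k=\max\{0,\lfloor\log_2(\eps/v_k)\rfloor\}$ and
\begin{equation}\label{eq:x}
x_{k,i}=\underbrace{\frac{8\ell v_k}{\eps}\one\{i=i_k\}}_{\text{main part}}
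+\underbrace{\frac{\ell_0}{\eps}\min\{2^iv_k,\,v(U)\}}_{\text{auxiliary part}},
\qquad b_{k,i}=\min\{\lfloor B2^{-i}\rfloor,u_k\}.
\end{equation}
\emph{Sweep} $i$ sorts $U$ by nonincreasing $x_{k,i}$ and cuts it into consecutive batches of $2^i$ tasks, the last possibly smaller. Batches run one after another. Each lasts $2\max_k\lfloor x_{k,i}\rfloor$ rounds, with the maximum taken over the batch.

The tasks of a batch are searched in parallel, task $k$ for $\lfloor x_{k,i}\rfloor$ steps. A task outside $A$ uses scouts and has cap $b_{k,i}$. A task in $A$ uses its own agents and has cap $u_k$. A task in $A$ that is not being searched receives $u_k$ agents. At most $u(A)+B=M$ agents are needed. Searches with cap zero and the remaining steps of closed tasks are omitted, without changing the timetable.

\paragraph{Monitoring.}
Let $a_k=\min\{Lv_k^2/\eps^2,5T\}$. We build a list of members of $\cF(u)$, with repetitions allowed. Let $N_k$ be the number of entries containing $k$, and let $z_k$ be $a_k/(N_k+1)$ rounded down to a multiple of $1/M$. Start from the empty list and repeat the following until neither rule applies.
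\begin{enumerate}
\item If some entry $S$ has $\sum_{k\in S}a_k/N_k<1$, delete that entry.
\item Otherwise, if there are fewer than $T$ entries and some $S\in\cF(u)$ has $z(S)\ge3$, append $S$.
\end{enumerate}
Then play each entry once, giving $u_k$ agents to each of its tasks. With $\hat\mu_k$ the mean return of task $k$ in this stage alone, the new scores are
\begin{equation}\label{eq:score}
s_k=\max\{0,\hat\mu_k-\beta_k\},\qquad \beta_k=\frac{Lv_k^2}{8\eps N_k},
\end{equation}
and $s_k=0$ if $N_k=0$. All ties are broken by fixed deterministic rules.

\begin{algorithm}[t]
\caption{S-TAC (Scouting Threshold-Activated Coordination)}
\begin{algorithmic}[1]
\REQUIRE $K$, $M$, $T$, values $\boldsymbol v$, and $p_{\min}\ge0$
\STATE Open all tasks and set $u_k\leftarrow M+1$ and $s_k,h_k,m_k\leftarrow0$
\FOR{$\eps=V/2,V/4,\dots$ until $T$ rounds have been played}
\STATE If no task is open and every $u_k>M$, idle for all remaining rounds
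\STATE $\sigma\leftarrow\max\{s(S):u(S)\le M\}-18\eps$
\STATE \textbf{Search:} choose the base, run sweeps $0,\dots,I$, and update $u$
\STATE Close every task with $\eps\le p_{\min}v_k$
\STATE \textbf{Monitoring:} build a list from the updated $\cF(u)$, play it, and reset $s$ by \eqref{eq:score}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Finite-time regret]\label{thm:main}
For every instance, every $p_{\min}\in[0,1]$ and every $T\ge2$, S-TAC satisfies
\[
R(T)=\cO\Bigg(\underbrace{(\ln T+\ln^3K)\min\Big\{V\ln\frac e\rho,\ \frac{K\mu^\star}{\rho}\Big\}}_{\text{structural search}}
+\underbrace{(\ln T+M\ln K)\sum_{k:\tau_k\le M}\frac{v_k^2}{\Delta_k}}_{\text{statistical monitoring}}\Bigg)
\]
with a universal constant. The monitoring term may be replaced by $\sqrt{T(\ln T+M\ln K)\sum_kv_k^2}$.
\end{theorem}

Since $K\le\sum_k\min(\tau_k,M)$, the coefficient of $\ln T$ is never larger in order than in \eqref{eq:old}. The case $p_{\min}=0$ gives polylogarithmic regret on every instance with no identifiability condition.

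\subsection{Regret Analysis}
Call a closure by \eqref{eq:close} \emph{false} if $u_k\ne\tau_k$ when it occurs. Say that a search \emph{locates} $\tau_k$ if the first round of some step succeeds with $q=\tau_k$.

\begin{lemma}[Search]\label{lem:search}
(a) A search with cap at least $\tau_k$, run for $\lfloor x\rfloor$ steps, fails to locate $\tau_k$ with probability at most $2Me^{-p_kx/8}$.
(b) The probability that task $k$ is ever falsely closed is at most $e^{-\ell}$.
\end{lemma}

\begin{proof}
Drop the index $k$. Let $Z=W/w(\tau)$ until $\tau$ is located, and $Z=0$ afterwards. Until then $w(\tau)>0$ and $Z\ge1$. Initially $Z\le M$.

A step is a hit with probability at least $p$, and only hits change $Z$. Condition on a hit. If $q<\tau$, at least half of the weight is multiplied by $2/3$ and $w(\tau)$ is unchanged, so $Z$ is multiplied by at most $5/6$. If $q\ge\tau$, the first round succeeded with conditional probability $1/(2-p)\ge1/2$, in which case $Z$ is at least halved. Otherwise $Z$ is multiplied by at most $\frac56\cdot\frac32=\frac54$. For every $q$, the expected multiplier given a hit is therefore at most $7/8$. Hence $\E Z\le M(1-p/8)^{\lfloor x\rfloor}\le2Me^{-px/8}$ at the end of the search, which proves (a).

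For (b), let $Z$ refer to the latest search with cap at least $\tau$. Put $Z=1$ before the first such search, and keep $Z=0$ forever once $\tau$ is located. Searches with smaller caps have no hits. Starting a search multiplies $Z$ by at most $M$, so $Z(8/7)^hM^{-m}$ is a nonnegative supermartingale starting at $1$. At a false closure it is at least $e^\ell$, because $(8/7)^8\ge e$. By Ville's maximal inequality this has probability at most $e^{-\ell}$.
\end{proof}

\begin{lemma}[Monitoring list]\label{lem:list}
The list is complete after at most $5KT(1+\ln T)$ moves. Every entry $S$ satisfies $\sum_{k\in S}a_k/N_k\ge1$. If there are fewer than $T$ entries, then
\begin{equation}\label{eq:design}
\sum_{k\in S}\frac{Lv_k^2}{\eps^2(N_k+1)}\le4\qquad\text{for all }S\in\cF(u).
\end{equation}
\end{lemma}

\begin{proof}
For a list of length $n\le T$, consider $\sum_ka_k\sum_{j=1}^{N_k}1/j-2n$. This potential starts at zero, rises by at least one with each move, and never exceeds $5KT(1+\ln T)$. The second claim holds because no deletion is possible at termination. If $n<T$ at termination, every candidate has $z(S)<3$. Since $|S|\le M$, it follows that $\sum_{k\in S}a_k/(N_k+1)<4$. A task with $a_k=5T$ would contribute at least $5$, so $a_k=Lv_k^2/\eps^2$ throughout $S$.
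\end{proof}

Let $H=\{k\in S^\star:u_k>\tau_k\}$ be the current set of \emph{hidden} tasks. It can only shrink. We will show that, with high probability, each phase starts with the following properties.
\begin{itemize}
\item[(P1)] $s(S)\le\mu(S)+2\eps$ whenever $|S|\le M$.
\item[(P2)] $s(S^\star\setminus H)\ge\mu^\star-16\eps$.
\item[(P3)] Every task in $H$ is open.
\end{itemize}
They hold in the first phase, where $s=0$ and $\mu^\star\le2\eps$.

\begin{lemma}[Candidates]\label{lem:cand}
Suppose a phase starts with (P1)--(P3). In both of its stages, $S^\star\setminus H\in\cF(u)$ and every $S\in\cF(u)$ has $\mu(S)\ge\mu^\star-36\eps$. At the start of the phase, $\tau(H)\le B$.
\end{lemma}

\begin{proof}
If $u(S)\le M$, then $\tau(S)\le M$, so $|S|\le M$ and $\mu(S)\le\mu^\star$. Also $u(S^\star\setminus H)=\tau(S^\star\setminus H)\le M-\tau(H)$. By (P1) and (P2), $\mu^\star-34\eps\le\sigma\le\mu^\star-16\eps$. Thus $S^\star\setminus H$ is a candidate, and it remains one as $H$ shrinks because scores are nonnegative. Every candidate has $\mu(S)\ge\sigma-2\eps$. Finally, $u(A)\le u(S^\star\setminus H)$ gives $B\ge\tau(H)$.
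\end{proof}

The next lemma is the central step. It bounds the total hidden reward by $\cO(\eps)$, although the part of each search that depends on $T$ is only long enough to detect a single reward of size $\eps$.

\begin{lemma}[Search stage]\label{lem:stage}
Condition on a history at which a phase starts with (P1)--(P3). There is an event of probability at most $T^{-3}$, determined by the draws of the search stage, outside which the following holds. Unless a false closure occurs, the monitoring stage starts with $\mu(H)\le3\eps$ and with (P3).
\end{lemma}

\begin{proof}
In this proof $H$ is the hidden set at the start of the phase. We may assume it is nonempty, so $B\ge1$. Using the draws $X_{k,t}$ of the scheduled rounds, extend each search to its scheduled length even if \eqref{eq:close} interrupts or cancels it. The extended searches use disjoint draws and have fixed caps, so they are independent. A task closed by \eqref{eq:close} has $u_k=\tau_k$ unless the closure is false. It therefore suffices to bound the tasks whose extended searches all fail.

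Call $k\in H$ \emph{light} if $\mu_k\le\eps\tau_k/B$ or $p_k\le\eps/v(U)$, and \emph{heavy} otherwise. Since $\tau(H)\le B$ and $H\subseteq U$, the light tasks have total mean reward at most $2\eps$.

Let $k$ be heavy and put $i=\lfloor\log_2(B/\tau_k)\rfloor\in\{0,\dots,I\}$. From $B/\tau_k>\eps/\mu_k\ge\eps/v_k$ we get $i_k\le i$. So the cap of $k$ is at least $\tau_k$ in sweeps $i_k$ and $i$. Moreover,
\[
p_k\min\{2^iv_k,v(U)\}\ge\min\Big\{\frac{\mu_kB}{2\tau_k},\ p_kv(U)\Big\}\ge\frac\eps2 .
\]
Let $\xi_k$ indicate that neither sweep locates $\tau_k$. Apply Lemma~\ref{lem:search}(a) once if $i=i_k$, and to both searches otherwise. In either case
\[
\Pr(\xi_k=1)\le(2M)^2\exp\Big(-\frac{\ell\mu_k}{\eps}-\frac{\ell_0}{16}\Big)=\frac{e^{-\ell\mu_k/\eps}}{2M}.
\]
There are at most $M$ heavy tasks, so independence gives
\[
\E\exp\Big(\frac\ell\eps\sum_{k\text{ heavy}}\mu_k\xi_k\Big)\le\Big(1+\frac1{2M}\Big)^M\le2 .
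\]
By Markov's inequality, $\sum_{k\text{ heavy}}\mu_k\xi_k\le\eps$ except with probability $2e^{-\ell}$.

For (P3), consider $k\in H$ with $\eps\le p_{\min}v_k$. Then $i_k=0$, the cap in sweep $0$ is at least $\tau_k$, and $p_kx_{k,0}\ge8\ell$. That search fails with probability at most $2Me^{-\ell}$. The total exceptional probability is at most $(2+2M^2)e^{-\ell}\le T^{-3}$.
\end{proof}

\begin{lemma}[Monitoring stage]\label{lem:mon}
Suppose a phase starts with (P1)--(P3), its monitoring stage starts with $\mu(H)\le3\eps$, and the list has fewer than $T$ entries. With conditional probability at least $1-T^{-3}$, the new scores satisfy (P1) and (P2) for the next phase.
\end{lemma}

\begin{proof}
The list is fixed before sampling, and none of its samples is censored. With $\lambda=L/\eps$, Hoeffding's lemma gives $\E e^{\pm\lambda(\hat\mu_k-\mu_k)}\le e^{\lambda^2v_k^2/(8N_k)}=e^{\lambda\beta_k}$. By independence, Markov's inequality and a union bound,
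\begin{equation}\label{eq:conc}
|\hat\mu(Q)-\mu(Q)|\le\beta(Q)+\eps
\end{equation}
for all sets $Q$ of at most $M$ sampled tasks, except with probability $2(K+1)^Me^{-L}\le e^{-\ell}\le T^{-3}$. Taking $Q=\{k\in S:s_k>0\}$ shows that $s(S)\le\mu(S)+\eps$ whenever $|S|\le M$.

Split the candidate $S^\star\setminus H$ into its sampled part $S_1$ and its unsampled part $S_0$. By \eqref{eq:design} and $N_k+1\le2N_k$, we have $\beta(S_1)\le\eps$. By \eqref{eq:design} and Cauchy--Schwarz, $\mu(S_0)\le v(S_0)\le\sqrt{4M\eps^2/L}\le2\eps$. Using \eqref{eq:conc},
\[
s(S^\star\setminus H)\ge\mu(S_1)-2\beta(S_1)-\eps\ge\mu^\star-\mu(H)-\mu(S_0)-3\eps\ge\mu^\star-8\eps .
\]
These are (P1) and (P2) at accuracy $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the analysis, complete any stage that the horizon interrupts. This only adds regret. We treat failures, search and monitoring in turn.

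\emph{(i) Failures.} A \emph{failure} is a false closure or an exceptional event of Lemma~\ref{lem:stage} or~\ref{lem:mon}. In a stage with no rounds the exceptional event is determined by the past, so its conditional probability, being less than one, is zero. At most $T$ nonempty stages start. Hence a failure occurs with probability at most $T\cdot T^{-3}+Ke^{-\ell}\le1/T$, and failures contribute at most $\mu^\star$ to the regret. This is absorbed in the structural term.

From now on we count only stages that start before any failure. Their phases start with (P1)--(P3). If the algorithm idles at such a time, (P3) forces $S^\star=\emptyset$, so idling costs nothing.

\emph{(ii) Structural search.} If task $k$ is open at the start of a phase, then
\begin{equation}\label{eq:open}
\eps\ge\rho v_k/2 .
\end{equation}
This is clear in the first phase. In a later phase, $2\eps>p_{\min}v_k$ because $k$ was not closed, and $2\eps>v_k/T$ because sweep $0$ of the previous phase did not exhaust the horizon. So $k$ is open in $J_k\le\log_2(2V/(\rho v_k))$ phases, and Jensen's inequality gives
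\begin{equation}\label{eq:J}
\sum_kv_kJ_k\le V\log_2(2K/\rho).
\end{equation}

By Lemma~\ref{lem:cand}, a search round has gap at most $36\eps$, plus $\mu_k$ for each base task $k$ that is in the first round of a step. Each step on a base task is a hit with conditional probability at least $p_k$. The expected sum of these extra losses is thus at most $\sum_kv_k\E h_k$. By \eqref{eq:close},
\begin{equation}\label{eq:hits}
h_k\le1+8\ell+8(I+1)J_k\ln M .
\end{equation}
With \eqref{eq:J}, the extra losses total $\cO(\ell V+V\ln^2(2M)\ln(2K/\rho))$.

We next count rounds. In sweep $i$, the largest $x_{k,i}$ in any batch after the first is at most the average over the preceding batch. The sweep therefore lasts at most
\begin{equation}\label{eq:sweep}
2\max_{k\in U}x_{k,i}+2^{1-i}\sum_{k\in U}x_{k,i}
\end{equation}
rounds. This bound is subadditive in $x$, so we can treat the two parts of \eqref{eq:x} separately.
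\begin{itemize}
\item The auxiliary part contributes at most $4\ell_0v(U)/\eps$ rounds per sweep. At $36\eps$ per round, \eqref{eq:J} bounds its total cost by $\cO(V\ln^2(2M)\ln(2K/\rho))$.
\item If $i_k\ge1$, then $v_k/\eps\le2^{-i_k}<2v_k/\eps$. So the main part of sweeps $1,\dots,I$ contributes at most $16\ell+32\ell\sum_{k:2v_k\le\eps}v_k^2/\eps^2$ rounds per phase. Over the phases, $\sum\eps\le V$ and $\sum_{\eps\ge2v_k}v_k^2/\eps\le v_k$. The total cost is $\cO(\ell V)$.
\item The main part of sweep $0$ contributes at most $32\ell v_k/\eps$ rounds for each open task with $\eps<2v_k$. By \eqref{eq:open}, each task has $\cO(\ln(e/\rho))$ such phases. The total cost is $\cO(\ell V\ln(e/\rho))$.
\end{itemize}
Since $M<K$, these costs and the extra losses sum to $\cO((\ln T+\ln^3K)V\ln(e/\rho))$.

For the other branch of the minimum, \eqref{eq:sweep} shows that a search stage lasts at most $(32\ell+4(I+1)\ell_0)v(U)/\eps$ rounds. By \eqref{eq:open}, the sum of $v(U)/\eps$ over all phases is at most $4K/\rho$. Hence there are
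\begin{equation}\label{eq:rounds}
\cO\big(K(\ell+\ln^2(2M))/\rho\big)
\end{equation}
search rounds in all, and each costs at most $\mu^\star$.

\emph{(iii) Statistical monitoring.} Every entry of the list has gap at most $36\eps$. If its gap is positive, all its tasks have $\Delta_k\le36\eps$. By Lemma~\ref{lem:list}, the number of suboptimal entries is at most
\begin{equation}\label{eq:count}
\sum_{\text{suboptimal entries }S}\ \sum_{k\in S}\frac{a_k}{N_k}\ \le\sum_{k:\Delta_k\le36\eps}\frac{Lv_k^2}{\eps^2}.
\end{equation}
Multiply by $36\eps$ and use $\sum_{\eps\ge\Delta_k/36}1/\eps\le72/\Delta_k$. The result is $\cO(L\sum_kv_k^2/\Delta_k)$, and $L=\cO(\ln T+M\ln K)$.

Alternatively, for any $\eta>0$, monitoring costs at most $72L\sum_kv_k^2/\eta$ in phases with $\eps\ge\eta$. It costs at most $36\eta T$ in the other monitoring rounds within the horizon. Optimizing $\eta$ proves the last claim.
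\end{proof}

\paragraph{Implementation details.}
The cutoff and the base come from the usual knapsack table. To find a candidate with $z(S)\ge3$, tabulate the best score for each pair $(u(S),\min\{z(S),3\})$, adding one task at a time. This takes $\cO(KM^2)$ operations. Once $\eps\le v_{\min}$, every phase plays a round: an open task has $x_{k,0}\ge1$, and if some $u_k\le M$ there is a nonempty candidate, for which the empty list violates \eqref{eq:design}. S-TAC therefore uses a number of arithmetic operations polynomial in $K$, $T$ and $\ln(V/v_{\min})$.

\subsection{Adapting to Small Thresholds}
If $\tau_k$ or $M$ is small, only a few different numbers of scouts are ever sent to task $k$. The variant \textbf{S-TAC}$^+$ exploits this through three changes.
\begin{enumerate}
\item It first plays each task alone at each size $1,\dots,M$ for $\lceil\sqrt{\ln T}\rceil$ rounds. This initializes $u$ and gives empirical means $\tilde\mu_k$ at size $M$. For $0\le b\le M$, it then fixes a set $A_b$ maximizing $\tilde\mu(S)$ subject to $u(S)\le M-b$.
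\item It computes $B$ and the batches as before. Each batch uses $A_b$ in place of $A$ as its base, where $b\le B$ is the sum of $b_{k,i}$ over the batch.
\item If $A_0\in\cF(u)$, the monitoring list starts with $\min\{T,\lceil2a(A_0)\rceil\}$ copies of $A_0$, which cannot be deleted.
\end{enumerate}

\begin{theorem}[Leading-order regret]\label{thm:asym}
There is a universal constant $C$ such that, on every instance with $p_{\min}>0$ and a unique optimal set $S^\star$, S-TAC$^+$ satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le C\Bigg(\sum_{k=1}^Kv_k\min\Big\{\tau_k,\,M,\,\ln\frac e{p_{\min}}\Big\}+\sum_{k\notin S^\star:\,\tau_k\le M}\frac{v_k^2}{\Delta_k}\Bigg).
\]
\end{theorem}

\begin{proof}
Every cap is still fixed at the start of its stage and lies between $b_{k,i}$ and $M$. In Lemma~\ref{lem:list} the potential now starts at no less than $-2T$, and the lower bound on entries applies to the deletable ones. The other lemmas and the failure bound are unchanged. The warm-up costs $o(\ln T)$.

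Let $G(b)=\mu^\star-\max\{\mu(S):\tau(S)\le M-b\}$, which is nondecreasing with $G(0)=0$. Let $\mathcal E$ be the event that the warm-up gives $u_k=\min\{\tau_k,M+1\}$ for all $k$ and $\mu(A_b)=\mu^\star-G(b)$ for all $b$. There are finitely many sets, so the law of large numbers gives $\Pr(\mathcal E)\to1$.

Outside $\mathcal E$, the stages that start before any failure cost at most an instance-dependent multiple of $\ln T$. For search this follows from \eqref{eq:rounds}. Monitoring has positive regret only in the boundedly many phases with $36\eps\ge\min_k\Delta_k$, and each list has at most $1+3\sum_ka_k$ entries. Thus the complement of $\mathcal E$ contributes $o(\ln T)$.

On $\mathcal E$, every base has gap $G(b)\le G(B)\le\mu^\star-\mu(A)\le36\eps$, so the bounds of part (ii) still apply. Apart from the main part of sweep $0$, they total $\cO(\ell V)$ plus a quantity bounded independently of $T$. In sweep $0$, task $k$ is alone in its batch and $b\le\min\{\tau_k,M\}$. Its main part costs at most $16\ell v_kG(b)/\eps$. For each fixed $b\ge1$, the sum of $G(b)/\eps$ over phases with $36\eps\ge G(b)$ is at most $72$, and $b=0$ costs nothing. The total for task $k$ is thus $\cO(\ell v_k\min\{\tau_k,M\})$. By part (ii) it is also $\cO(\ell v_k\ln(e/p_{\min}))$.

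Finally, on $\mathcal E$ we have $H=\emptyset$ and $A_0=S^\star\in\cF(u)$. If the list has any deletable entry, the fixed copies ensure $\sum_{k\in S^\star}a_k/N_k\le1/2$. Each deletable entry $S$ then satisfies $\sum_{k\in S\setminus S^\star}a_k/N_k\ge1/2$. So the count \eqref{eq:count} holds, up to a factor of two, with only the tasks outside $S^\star$. Since $\ell/\ln T$ and $L/\ln T$ tend to $3$, the theorem follows.
\end{proof}

\section{Decentralized Coordination}

We use the virtual-coordinator architecture of~\cite{lr}, which follows Chakraborty et al.~\cite{chak}. Every agent runs a copy of the deterministic planner, and agents fill the planned coalitions in order of their identifiers. Two rules keep the copies identical.
\begin{itemize}
\item When a round of a search succeeds, the first agent of that coalition broadcasts the name of the task. Silence means failure.
\item After a nonempty monitoring stage that ends before the horizon, each agent broadcasts its success counts for the coalitions in which it was first.
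\end{itemize}

\begin{proposition}[Communication complexity]\label{prop:comm}
This protocol plays exactly the allocations of centralized S-TAC, so it satisfies Theorem~\ref{thm:main}. On every run, the number of messages is
\[
\cO\Big(K\ln T+K\ln^2(2M)\ln\frac{V}{\rho v_{\min}}\Big).
\]
With $M$ further messages to share the warm-up, the same holds for S-TAC$^+$ and Theorem~\ref{thm:asym}.
\end{proposition}

\begin{proof}
The two rules reveal every observation that the planner uses, before it is used. By induction, all copies agree with the centralized run. Each hit causes at most two messages. The bounds on $J_k$ and \eqref{eq:hits} hold on every run and give the stated order. If a nonempty monitoring stage ends before the horizon, \eqref{eq:design} gives $\eps\ge v_{\min}/(2\sqrt T)$. There are at most $\log_2(2V\sqrt T/v_{\min})$ such stages, and each uses $M<K$ messages.
\end{proof}

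\section{Analytical Evaluation}

We now compare our bounds with those achievable by any policy, and then with the actual regret of C-TAC.

\paragraph{Setup.}
Fix integers $1\le r<\theta\le M+1$ such that $p:=2^{-r-1}\ge p_{\min}$. The instance $\nu$ has unit values. Its \emph{core} tasks $i=1,\dots,M$ have threshold $1$ and success probability $p_i=p\,2^{\min\{i,r\}-1}$. The other $K-M$ tasks are \emph{decoys}, with threshold $\theta$ and success probability $p$. For a decoy $k$ and $1\le c\le r$, the instance $\nu_{k,c}$ changes the threshold of $k$ to $c$ and its success probability to $p2^c\le1/2$.

When $\theta=M+1$, a team that knew the thresholds of $\nu$ would have zero regret. All regret on that instance is therefore the cost of learning structure.

\paragraph{Every scale has a cost.}
The next bound holds even for a coordinator with free communication.

\begin{theorem}[Lower bound]\label{thm:lower}
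For any policy and horizon $T$, let $\bar R$ be its largest regret over $\nu$ and the instances $\nu_{k,c}$. Its regret on $\nu$ satisfies
\[
R_\nu(T)\ge\frac{(K-M)\,r}{8}\,\ln\frac{pT}{16\bar R}.
\]
\end{theorem}

\begin{proof}
Let $g(c)=p_1+\dots+p_c$ for $0\le c\le M$. This function is convex with $g(0)=0$, hence superadditive, and $g(c)=p(2^c-1)$ for $c\le r$. Giving $c_k$ agents to each decoy $k$ leaves at least $\sum_{k>M}c_k$ core tasks unstaffed. An activated decoy has $c_k\ge2$ and earns $p\le g(c_k)/2$. Thus the core is the unique optimal set of $\nu$, and
\begin{equation}\label{eq:gap}
\Delta_{\boldsymbol c}\ge\frac12\sum_{k>M}g(c_k).
\end{equation}

Let $n_{k,c}$ count the rounds with $c_{k,t}\ge c$. Under $\nu$, each such round costs at least $p/2$. Under $\nu_{k,c}$, the optimum is at least $g(M)-g(c)+p2^c=g(M)+p$, while a round with $c_{k,t}<c$ has mean reward at most $g(M)$.

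We use two standard facts~\cite[Theorem~14.2 and Lemma~15.1]{ls}. First, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for all distributions $P,Q$ and events $E$. Second, the divergence between the laws of two bandit histories is the sum, over actions, of the expected number of plays under the first law times the one-round divergence.

The instances $\nu$ and $\nu_{k,c}$ differ only in rounds counted by $n_{k,c}$. There the outcome of task $k$ has success probability $0$ or $p$ under $\nu$, and $p2^c$ under $\nu_{k,c}$. The one-round divergence is at most $-\ln(1-p2^c)\le p2^{c+1}$. Taking $E=\{n_{k,c}\ge T/2\}$ gives
\[
2\bar R\ge\frac{pT}{8}\exp\big(-p2^{c+1}\E_\nu n_{k,c}\big),
\qquad\text{so}\qquad
\E_\nu n_{k,c}\ge\frac1{p2^{c+1}}\ln\frac{pT}{16\bar R}.
\]
By \eqref{eq:gap}, $R_\nu(T)\ge\frac12\sum_{k>M}\sum_{c=1}^rp2^{c-1}\E_\nu n_{k,c}$. Substitution completes the proof.
\end{proof}

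Call a policy \emph{consistent} if its regret is at most $T^{o(1)}$ on every fixed instance that respects $p_{\min}$.

\begin{corollary}[Tightness]\label{cor:tight}
Let $K\ge2M$, $0<p_{\min}\le1/4$ and $2\le\theta\le M+1$, and take $r=\min\{\theta-1,\lfloor\log_2(1/(2p_{\min}))\rfloor\}$. On $\nu$, the best coefficient of $\ln T$ achievable by a consistent policy is
\[
\Theta\big(K\min\{\theta,M,\ln(1/p_{\min})\}\big),
\]
with universal constants, and S-TAC$^+$ attains it.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\liminf R_\nu(T)/\ln T\ge Kr/16$, and $r$ has the order of the displayed minimum. In Theorem~\ref{thm:asym} the first sum is $\cO(Kr)$. By \eqref{eq:gap}, every decoy has $\Delta_k\ge g(r)/2\ge1/8$, so the second sum is at most $8K$. S-TAC$^+$ is consistent, because the logarithmic bound used outside $\mathcal E$ in its analysis holds for every outcome of the warm-up and does not require uniqueness.
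\end{proof}

\paragraph{Comparison with C-TAC.}
C-TAC~\cite[Algorithm~1]{lr} raises its threshold estimate by one after $N_{\max}=\lceil2\ln T/\ln(1/(1-p_{\min}))\rceil$ failures, and freezes it at the first success. It discards a task once the estimate exceeds $M$. Each round it solves a knapsack with indices $\hat\mu_k+v_k\sqrt{\kappa\ln t/N_k}$ for a constant $\kappa>0$. Here $N_k$ counts plays from the first success onward, and the index is infinite when $N_k=0$.

\begin{proposition}[Regret of C-TAC]\label{prop:ctac}
(a) In Corollary~\ref{cor:tight}, let $\theta=M+1$ and suppose $M\ge2r$. For large $T$, C-TAC has regret $\Omega(KM^2\ln T/p_{\min})$ on $\nu$.

(b) Let $p_{\min}=1/2$, all $p_k=1$, and $0<\delta\le1$. Give task $1$ threshold $M$ and value $M+\delta$, and give all other tasks threshold and value $1$. Then C-TAC has $\liminf R(T)/\ln T\ge\kappa M(K-M)/\delta$.
\end{proposition}

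\begin{proof}
While some task has an infinite index, C-TAC plays such a task. Its search therefore ends within $KMN_{\max}$ rounds.

(a) For each estimate $c=1,\dots,M$, every decoy is played $N_{\max}$ times with at least $c$ agents. By \eqref{eq:gap}, the regret is at least $\frac12(K-M)N_{\max}\sum_cg(c)$. Since $g(c)\ge(c-r+1)/4$ for $c\ge r$, the sum is $\Omega(M^2)$.

(b) A round that does not activate task $1$ costs at least $\delta$, so we may assume that task $1$ is activated more than $T/2$ times. At its last activation, all estimates are exact and its index is $M+\delta+o(1)$. The $M$ largest bonuses of the other tasks thus sum to at most $\delta+o(1)$. Hence at least $K-M$ of these tasks have bonus at most $(\delta+o(1))/M$, and so $N_k\ge(1-o(1))\kappa M^2\ln T/\delta^2$. A round that serves any of them serves at most $M$ and costs at least $\delta$.
\end{proof}

Part (a) shows that no sharper analysis of C-TAC could give our bound. In part (b), the coefficient of $\ln T$ in \eqref{eq:old} is $\cO(K/\delta)$ as $\delta\to0$. The statistical term of \eqref{eq:old} therefore needs an additional factor of order $M$ to be valid for C-TAC. S-TAC attains that term's coefficient of $\ln T$ without the factor.

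\paragraph{Limitations.}
Theorem~\ref{thm:main} contains the additive quantities $\ln^3K$ and $M\ln K$, which do not appear in \eqref{eq:old} and which we do not claim are optimal. The refinement by $\min\{\tau_k,M\}$ is asymptotic. Tightness is proved on the family above, and other instances can be easier. We have not optimized constants or run experiments, and the decentralized protocol relies on lossless broadcasts.

\section{Related Work}

\paragraph{Censored Feedback and Resource Allocation.}
The closest work is that of Ledford and Regli~\cite{lr}, from whom we take the model and the division of regret into search and monitoring. Verma et al.~\cite{verma} introduced censored semi-bandits with a divisible resource, and Verma and Hanawal~\cite{vh} studied the version in which rewards appear above the threshold. Both use bisection with waiting times that scale inversely with a lower bound on the means. For unequal thresholds, both assume that the optimal allocation leaves some resource unused. Zuo and Joe-Wong~\cite{zuo} treat each pair of a task and a size as a separate arm. Their result already gives sublinear regret without $p_{\min}$, but its gap-dependent bound has a term of order $M\ln T$ divided by a gap for each such pair.

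\paragraph{Combinatorial and Structured Bandits.}
With known thresholds the problem is a combinatorial semi-bandit. Bounds for coordinate-wise indices carry a factor equal to the action size~\cite{kveton}, which independence reduces to a squared logarithm~\cite{dp}. Our monitoring stage follows the experimental-design approach of Wagenmaker et al.~\cite{wag}. Its rounded dynamic program is in the spirit of Cuvelier et al.~\cite{cuv}, and its termination proof uses the potential of Rosenthal~\cite{ros}. Graves and Lai~\cite{gl} describe optimal asymptotic regret in general structured problems through an implicit optimization problem. Our lower bound uses the same change-of-measure method.

\paragraph{Noisy Search and Scheduling.}
Querying a weighted median and updating multiplicatively is a classical method for noisy binary search~\cite{bz,kk}. We pair each query with a play at the cap, so that the update needs no knowledge of $p_k$. The sorted-batch estimate \eqref{eq:sweep} is the standard argument for shelf packing~\cite{coffman}.

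\paragraph{Our Contributions.}
The new ingredients are the choice of scouts by their opportunity cost, the sweeps that control the total hidden reward, and the instances in which every scale of opportunity cost forces separate exploration. Together they give matching upper and lower bounds on how the structural cost grows with $1/p_{\min}$.

\section{Conclusion}

Learning the threshold of task $k$ costs at most order $v_k\min\{\tau_k,M,\ln(e/p_{\min})\}\ln T$ to leading order, and each regime of this bound is attained. The logarithmic dependence on $1/p_{\min}$ is achievable at every horizon, in polynomial time and without a coordinator. It remains open to determine the best horizon-independent terms and to obtain comparable guarantees when broadcasts can be lost.

\end{document}
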